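# A square root law for the exit of simulated annealing from large cycles

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — On a fixed finite landscape and at low temperature, Metropolis annealing leaves a cycle of depth $H$ before time $n$ with probability close to $1-e^{-S_n}$, where $S_n$ is an explicit Arrhenius sum identified by Catoni. We ask what remains of this estimate when the size of the cycle is arbitrary. For every non-increasing schedule $(T_n)$, the chain started uniformly on the bottom of the cycle leaves it before time $n$ with probability at most $\sqrt{S_n}$.

The square root is necessary. Suppose that $1\le\sum e^{-H/T_n}<\infty$ and that $\sum e^{-h/T_n}=\infty$ for some $h>0$. Then for each $S\le 1/4$ some cycle of depth $H$ has $S_\infty=S$ and is left with probability at least $\frac12\sqrt S$. At constant temperature, or in cycles of bounded size, the exit probability is $O(S_n)$.

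For large $S_n$ the sharp constant survives. If the proposals are lazy or the bottom is a single state, the probability of staying is at least $e^{-(1+o(1))S_n}$, uniformly in the landscape, when $S_n\to\infty$ and $S_1+e^{-H/T_1}\to0$.

*Key words:* Simulated annealing, exit from a cycle, non-stationary Markov chains, electrical networks.

## INTRODUCTION

An annealing chain spends most of its time trapped in valleys of the energy, which Freidlin and Wentzell [7] call cycles. The theory of its convergence rests on estimates of the time $\tau$ needed to leave a cycle $C$ while the temperature $T_k$ decreases.

Hajek [8] proved that, starting from the bottom $F(C)$,
$$P(\tau>n)\ge\exp\Big(-\Gamma\sum_{k\le n}e^{-H(C)/T_k}\Big),$$
where $H(C)$ is the depth of $C$ and $\Gamma$ depends on the landscape. Catoni [3, lemma 5.21] identified the exact constant:
$$P(\tau>n)\simeq\prod_{k=1}^n\Big(1-\frac{q(C)}{|F(C)|}e^{-H(C)/T_k}\Big).\tag{1}$$
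Here $q(C)$ is the flow of the proposal kernel towards the lowest points of the boundary. The estimate is uniform over non-increasing schedules which start below some temperature $T_0$. Both $T_0$ and the error terms depend on the landscape. The conclusion of [3] presents the constant in (1) as a first approach to the role of the size of the state space.

The right side of (1) involves only the bottom and the boundary of $C$. This suggests our question. *Can the interior of a cycle, if it is large enough, make the chain leave faster than (1) predicts, and by how much?*

Let us review what is known. The later estimates of Catoni [4] are uniform in the energy function, on a given state space, but they give up the sharp constant. Chiang and Chow [6] obtain exit asymptotics on a fixed landscape. At constant temperature the usual bottleneck argument needs no assumption on the size, because the Gibbs measure dominates the law of the chain at all times. Cooling destroys this domination. The difficulty of carrying such arguments over to annealing is discussed by Chen, Mikulincer, Reichman and Wein [5], who prove lower bounds on the running time for particular families of instances.

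The work closest to ours in method concerns random walks among increasing conductances. Amir, Benjamini, Gurel-Gurevich and Kozma [2] conjectured that such a walk is recurrent when the conductances are deterministic and the limit network is recurrent. This was proved by Li and Park [10] and by Moumeni [11]. The proof in [11] uses the Dirichlet energy and effective resistances to bound the probability of leaving a set before hitting a given vertex.

Let $S_n$ be the sum of the exit rates in (1), with higher boundary points included as in definition 1.3. The chain starts uniformly on $F(C)$ and the schedule is non-increasing. Our answers are the following.

1. For every cycle, at all temperatures, $P(\tau\le n)\le\sqrt{S_n}$ (theorem 2.1).

2. This is the true order. Fix a schedule for which $\sum e^{-H/T_n}$ converges while $\sum e^{-h/T_n}$ diverges for some $h>0$. For every small $S$ there is a cycle of depth $H$ with $S_\infty=S$ which is left with probability at least $c\sqrt S$. The constant $c$ depends only on the first series, and it is $1/2$ when that series is at least 1 (theorem 2.2). Formula (1) would give about $S$.

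3. This excess requires both cooling and size. At constant temperature $P(\tau\le n)\le S_n$. In a cycle with $N$ states, $P(\tau\le n)\le(3N^3)^NS_n$ (proposition 2.3).

4. The excess does not affect the exponential rate. If the proposals are lazy or the bottom is a single state, and if $\varepsilon=\max(S_1,e^{-H(C)/T_1})\le1/4$, then
$$-\ln P(\tau>n)\le(1+2\varepsilon)S_n+\sqrt{3S_n}+\varepsilon,$$
whatever the size of $C$ (theorem 2.4).

Dirichlet forms have been used in annealing since Holley and Stroock [9]. Our starting point is to measure energies from the rim of the cycle. With this normalization, cooling increases every conductance inside $C$ and leaves the boundary conductance unchanged. The use of a monotone energy is common to our proof of theorem 2.1 and to [11]. We apply it to the difference between the current law and the initial law, which produces Catoni's constant, including the factor $1/|F(C)|$. For theorem 2.4 we follow a Rayleigh quotient, in the spirit of the logarithmic convexity method [1], and use an obstacle problem to eliminate the interior of the cycle.

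The cycles of theorem 2.2 act as pumps. Pumping by a periodic temperature is familiar from thermal ratchets [12]. Here the temperature only decreases, and it opens a sequence of narrow passages in a prescribed order.

## 1. THE MODEL

### 1.1. Annealing chains

DEFINITION 1.1. — *A landscape $(E,U,q)$ consists of a finite set $E$, a function $U:E\to\mathbb R$ and an irreducible symmetric Markov kernel $q$ on $E$. A cooling schedule is a non-increasing sequence $(T_k)_{k\ge1}$ of positive numbers. The annealing chain has transitions $P(X_k=j\mid X_{k-1}=i)=p_{T_k}(i,j)$, where*
$$p_T(i,j)=q(i,j)\,e^{-(U_j-U_i)^+/T},\qquad i\ne j,$$
*and $p_T(i,i)$ carries the remaining mass.*

Two states are neighbours if $q(i,j)>0$. We call $q$ lazy if $q(i,i)\ge1/2$ for all $i$.

### 1.2. Cycles and their Arrhenius sums

DEFINITION 1.2. — *A cycle is a connected component $C\neq E$ of a set $\{U\le\lambda\}$. Its boundary $B(C)$ is the set of states outside $C$ having a neighbour in $C$. Its bottom $F(C)$ is the set where $U$ reaches its minimum on $C$. Its depth is $H(C)=\min_{B(C)}U-\min_CU$.*

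These are the proper cycles of positive depth of [3]. We fix a cycle $C$, write $H=H(C)$, and shift $U$ so that $\min_CU=0$. Then
$$0\le U_i<H\le U_j,\qquad i\in C,\ j\in B(C).\tag{2}$$
We put $\tau=\inf\{k:X_k\notin C\}$. We also fix a non-empty set $G\subset F(C)$, and write $P_G$ for the law of the chain when $X_0$ is uniform on $G$. The main cases are $G=F(C)$ and $G=\{f\}$.

DEFINITION 1.3. — *We put*
$$a_k=e^{-H/T_k},\qquad b(i)=\sum_{j\in B(C)}q(i,j)\,e^{-(U_j-H)/T_1},\qquad b=\sum_{i\in C}b(i).$$
*The Arrhenius sum of $C$ is*
$$S_n=\frac b{|G|}\sum_{k=1}^na_k .$$

*Remark.* — As $T_1\to0$, the number $b$ decreases to the constant $q(C)$ of (1). It equals $q(C)$ when the whole boundary lies at level $H$.

## 2. STUDY OF THE EXIT FROM A CYCLE OF ARBITRARY SIZE

### 2.1. Small exit probabilities

THEOREM 2.1. — *For any landscape, cycle and cooling schedule, any law $\nu$ of $X_0$ on $C$ and any $n\ge1$,*
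$$P(\tau\le n)^2\le b\sum_{k=1}^n\sum_{i\in C}\nu(i)^2e^{-(H-U_i)/T_k}.$$
*In particular $P_G(\tau\le n)\le\sqrt{S_n}$.*

THEOREM 2.2. — *Let $0<h<H$, and let $(T_n)$ be a cooling schedule such that*
$$A=\sum_ne^{-H/T_n}<\infty,\qquad\sum_ne^{-h/T_n}=\infty .$$
*Put $\theta=\min(A,1)$. For every $S\in(0,\theta/4]$ there is a landscape with a cycle $C$ of depth $H$, having one bottom state $f$ and one boundary state, such that $S_\infty=q(C)A=S$ and*
$$P(\tau<\infty\mid X_0=f)>\tfrac12\sqrt{\theta S}.$$
*All subcycles of $C$ which do not contain $f$ have depth less than $h$.*

*Comment.* — The theorem applies to $T_n=c/\ln(n+1)$ for every $0<c<H$. When $A\ge1$, the two theorems determine the largest possible exit probability within a factor 2.

There are admissible schedules with $A=1$ and $T_1$ arbitrarily small. Hence the temperature $T_0$ and the error terms in (1) cannot be chosen in terms of $H(C)$, $q(C)$, $|F(C)|$ and a bound on the depths of the inner traps. The assumption $\sum a_k=\infty$ made in [3] is no obstacle to this comparison. Indeed our lower bound is exceeded at some finite time, after which the temperature can be held constant.

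PROPOSITION 2.3. — *For any cycle $C$ with $N$ states:*

1. *if the temperature is constant, then $P_G(\tau\le n)\le S_n$;*
2. *for any cooling schedule, $P_G(\tau\le n)\le(3N^3)^NS_n$.*

Thus small entries of $q$ or nearly equal energies cannot produce the square root by themselves. The number of states must tend to infinity as $S\to0$.

### 2.2. Long stays

THEOREM 2.4. — *Assume that the matrix $(q(f,f'))_{f,f'\in G}$ is positive semidefinite and that $\varepsilon=\max(a_1,S_1)\le1/4$. Then for any $n\ge1$, putting $\Sigma_n=(1+2\varepsilon)S_n$,*
$$P_G(\tau>n)\ge\sqrt{1-\varepsilon}\,\exp\big(-\Sigma_n-\sqrt{2\Sigma_n}\big).$$

*Remarks:*

- The assumption on $q$ holds if $q$ is lazy. It also holds if no two distinct states of $G$ are neighbours, hence for any $q$ when $G$ is a single state.
- A cycle reduced to one state shows that the coefficient of $S_n$ cannot be less than 1.
- No lower bound on the exit probability holds in terms of $S_n$ alone, since a narrow passage inside $C$ can delay the exit as long as one wishes.

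## 3. CONSEQUENCES FOR CONVERGENCE

The necessity of the conditions of Hajek and Catoni, for convergence to the ground states and for equidistribution on them, comes from trapping in cycles. Theorem 2.1 makes this quantitative, with no unspecified constant.

COROLLARY 3.1. — *Let $\mu_*$ be the uniform law on the global minima of $U$. Under $P_G$, the total variation distance between $\mu_*$ and the law of $X_n$ is at least $1-\mu_*(C)-\sqrt{S_n}$. If $\mu_*(C)=0$, a global minimum is visited by time $n$ with probability at most $\sqrt{S_n}$.*

*Proof.* — The chain stays in $C$ up to time $n$ with probability at least $1-\sqrt{S_n}$.

COROLLARY 3.2. — *Let $E$ be countable and let $q$ be a symmetric Markov kernel on $E$. Let $C$ be a connected set, possibly infinite, with $U\le H$ on $C$ and $U\ge H$ on $B(C)$. Assume that $\bar q=\sum_{i\in C,\,j\notin C}q(i,j)$ is finite, and let $f\in C$ have energy 0. Then for any cooling schedule*
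$$P(X\text{ leaves }C\text{ after time }m\mid X_m=f)^2\le\bar q\sum_{k>m}e^{-H/T_k}.$$

*Proof.* — We may take $m=0$ and $\bar q>0$. The proof of theorem 2.1 uses only that $C$ is finite and connected, that its boundary is not empty, and the two inequalities on $U$ assumed here.

Exhaust $C$ by finite connected sets $C'$ which contain $f$ and a neighbour of $B(C)$, and reject all moves from $C'$ to $C\setminus C'$. The bound holds for each modified chain. For fixed $n$, this chain can be coupled with $X$ up to time $\tau\wedge n$ with a probability tending to 1. It remains to let $n\to\infty$.

## 4. BEHAVIOUR OF ANNEALING BELOW A FIXED ENERGY LEVEL

For distinct $i,j\in C$ define masses and conductances
$$m_k(i)=e^{(H-U_i)/T_k},\qquad c_k(i,j)=q(i,j)\,e^{(H-\max(U_i,U_j))/T_k}.\tag{3}$$
By (2), both are non-decreasing in $k$. Define a matrix $P_k$ on $C$ by
$$P_k(i,j)=\frac{c_k(i,j)}{m_k(i)}=p_{T_k}(i,j)\quad(i\ne j),\qquad\sum_{j\in C}P_k(i,j)=1-\frac{b(i)}{m_k(i)} .$$
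Since $T_k\le T_1$,
$$\sum_{j\notin C}p_{T_k}(i,j)\le\frac{b(i)}{m_k(i)}\le\sum_{j\notin C}q(i,j).$$
It follows that $q(i,i)\le P_k(i,i)\le p_{T_k}(i,i)$. Hence, for any initial law $\nu$ on $C$,
$$P(\tau>n)\ge\nu P_1\cdots P_n\mathbf 1 .\tag{4}$$
It is therefore enough to study the killed chain $Y$ with transitions $P_k$.

The matrix $P_k$ is self-adjoint in $\ell^2(m_k)$, and its Dirichlet form is
$$D_k(u)=\langle u,(I-P_k)u\rangle_{m_k}=\frac12\sum_{i\ne j}c_k(i,j)(u_i-u_j)^2+\sum_ib(i)u_i^2 .\tag{5}$$
This form is positive definite and non-decreasing in $k$, and $D_k(\mathbf 1)=b$.

DEFINITION 4.1. — *For a signed measure $\sigma$ on $C$ we put*
$$\|\sigma\|_k^2=\sup_{u\ne0}\frac{\sigma(u)^2}{D_k(u)}=\Big\langle\frac\sigma{m_k},(I-P_k)^{-1}\frac\sigma{m_k}\Big\rangle_{m_k}.$$

These norms are non-increasing in $k$.

LEMMA 4.2. — *For any measure $\mu\ge0$ and any signed measure $\nu$,*
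$$\|\mu P_k-\nu\|_k^2\le\|\mu-\nu\|_k^2+\sum_i\frac{\mu(i)\,(2\nu(i)-\mu(i))}{m_k(i)} .$$

*Proof.* — We drop the index $k$ and put $g=\mu/m$, $g'=\nu/m$. The density of $\mu P$ is $Pg$. Therefore
$$\begin{aligned}\|\mu P-\nu\|^2-\|\mu-\nu\|^2&=\langle g,(P^2-I)(I-P)^{-1}g\rangle-2\langle g',(I-P)^{-1}(P-I)g\rangle\\&=-\langle g,g\rangle-\langle g,Pg\rangle+2\langle g',g\rangle .\end{aligned}$$
The term $\langle g,Pg\rangle$ is non-negative because $g\ge0$.

*End of the proof of lemma 4.2.*

*Remark.* — We may restrict $P_k$ to a subset $V$ of $C$, which amounts to restricting $D_k$ to the functions vanishing outside $V$. The corresponding norms are again non-increasing in $k$, and the lemma holds for them with the same proof.

## 5. PROOFS OF THE UNIFORM ESTIMATES

### 5.1. Proof of theorem 2.1

Put $\mu_0=\nu$ and $\mu_k=\mu_{k-1}P_k$. We use lemma 4.2, the inequality $\mu(2\nu-\mu)\le\nu^2$ and the monotonicity of the norms. By induction,
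$$\|\mu_n-\nu\|_n^2\le\sum_{k=1}^n\sum_i\frac{\nu(i)^2}{m_k(i)} .$$
By (4),
$$P(\tau\le n)\le(\nu-\mu_n)(\mathbf 1)\le\sqrt{D_n(\mathbf 1)}\,\|\mu_n-\nu\|_n=\sqrt b\,\|\mu_n-\nu\|_n .$$
When $\nu$ is uniform on $G$, we have $\sum_i\nu(i)^2/m_k(i)=a_k/|G|$.

*End of the proof of theorem 2.1.*

### 5.2. Proof of proposition 2.3

Part 1 is the classical bottleneck argument. At constant temperature $mP\le m$, so the inequality $\mu_k\le a\,m/|G|$, true for $k=0$, holds for all $k$. The mass killed at each step is then at most $ab/|G|$.

For part 2, let $V=C\setminus G$ and use the norms restricted to $V$. For $y\in V$ and $k\ge1$, let $\gamma_k(y)$ be the maximum, over paths in $C$ from $y$ to $G$, of the smallest conductance $c_k$ on the path. It is positive and non-decreasing in $k$. The Cauchy–Schwarz inequality along an optimal simple path gives
$$\|\delta_y\|_k^2\le N/\gamma_k(y).\tag{6}$$

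Let $u_k(y)$ be the probability that $Y$, started from $y$ at time $k$, is killed before it visits $G$. Let the rank of $(k,y)$ be the number of $z\in V$ with $\gamma_k(z)<\gamma_k(y)$. Put $K_{-1}=0$ and $K_r=2N(1+N^2K_{r-1})$. We prove by induction on the rank $r$ that
$$\gamma_k(y)\,u_k(y)\le K_r\,b.\tag{7}$$

Write $\gamma=\gamma_k(y)$ and $V_l=\{z\in V:\gamma_l(z)\ge\gamma\}$ for $l\ge k$. These sets increase with $l$. Put
$$\pi_l(x)=P(Y_l=x,\ Y_t\in V_t\text{ for }k\le t\le l\mid Y_k=y).$$
Fix $x$, and let $l_0$ be the first $l\ge k$ with $x\in V_l$. If there is none, then $\pi_l(x)=0$ for all $l$.

Let $\mu_{l_0}=\pi_{l_0}$, and let $\mu_l$ evolve for $l>l_0$ by the matrices $P_l$ restricted to $V$. Then $\mu_l\ge\pi_l$. Lemma 4.2 with $\nu=-\delta_x$ shows that $\|\mu_l+\delta_x\|_l^2$ decreases by at least $2\mu_{l-1}(x)/m_l(x)$ at step $l$. With (6) and the triangle inequality, this gives
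$$\sum_{l>k}\frac{\pi_{l-1}(x)}{m_l(x)}\le\frac12\|\pi_{l_0}+\delta_x\|_{l_0}^2\le\frac{2N}\gamma .\tag{8}$$

Decomposing at the first time $l$ when $Y_l\notin V_l$, we obtain
$$u_k(y)=\sum_{l>k}\sum_{x\in V_{l-1}}\frac{\pi_{l-1}(x)}{m_l(x)}\Big(b(x)+\sum_{z\in V\setminus V_l}c_l(x,z)u_l(z)\Big).$$
In the inner sum $\gamma>\gamma_l(z)\ge\min(c_l(x,z),\gamma)$, so $c_l(x,z)\le\gamma_l(z)$. The rank of $(l,z)$ is less than $|V\setminus V_l|\le r$. Hence $c_l(x,z)u_l(z)\le K_{r-1}b$, and (8) yields (7).

Now $K_r\le(3N^3)^{r+1}$ and $r\le N-2$. Moreover $c_k(f,y)\le\gamma_k(y)$ for $f\in G$. Decomposing at the last visit to $G$ before the killing, we conclude that
$$P_G(\tau\le n)\le\sum_{k=1}^na_k\max_{f\in G}\Big(b(f)+\sum_{y\in V}c_k(f,y)u_k(y)\Big)\le N(3N^3)^{N-1}\,b\sum_{k=1}^na_k .$$
Since $|G|\le N$, this is at most $(3N^3)^NS_n$.

*End of the proof of proposition 2.3.*

### 5.3. Proof of theorem 2.4

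Our method bounds a quadratic mean over $G$ from below, so we first take a square root of the chain. Put
$$z_k(i)=\sqrt{1-b(i)/m_k(i)}>0,\qquad\tilde P_k(i,j)=\frac{P_k(i,j)}{z_k(i)},\qquad\tilde m_k=z_km_k .$$
The Cauchy–Schwarz inequality gives $(\tilde P_kw)^2\le P_k(w^2)$. Hence
$$P_1\cdots P_n\mathbf 1\ge(\tilde P_1\cdots\tilde P_n\mathbf 1)^2.\tag{9}$$
The matrix $\tilde P_k$ is substochastic and self-adjoint in $\ell^2(\tilde m_k)$. Its Dirichlet form $\tilde D_k$ is (5) with $b(i)$ replaced by $b(i)z_k(i)/(1+z_k(i))$. As $z_k$ is non-decreasing in $k$, so is $\tilde D_k$. Also $\tilde D_k(\mathbf 1)\le b/2$.

We write $|w|_k^2=\sum_{f\in G}\tilde m_k(f)w(f)^2$. This seminorm ignores the states outside $G$.

LEMMA 5.1. — *Let $w\ge0$ satisfy $|w|_k>0$ and $\tilde D_k(w)\le\kappa|w|_k^2$, with $0\le\kappa<1$. Then there are a number $t\ge0$ and a function $w'$ with $0\le w'\le\tilde P_kw$ such that*
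$$(1+t)\,|w'|_k\ge(1-\kappa)\,|w|_k,\qquad\tilde D_k(w')\le\big(\kappa-(1-\kappa)t^2\big)\,|w'|_k^2 .$$

*Proof.* — We drop the index $k$. Let $v$ minimize $\tilde D$ among the functions with $0\le v\le w$ on $C$ and $v=w$ on $G$. Then $v\le\tilde Pv$ outside $G$. This is clear where $v$ vanishes, and elsewhere it expresses that lowering one value of $v$ does not lower $\tilde D$.

Put $w'=\tilde Pv$ on $G$ and $w'=(1-\kappa)v$ outside $G$. Then $0\le w'\le\tilde Pv\le\tilde Pw$. The function $e=(1-\kappa)v-w'$ is supported in $G$, and $(I-\tilde P)v=e+\kappa v$ on $G$. Expanding, with scalar products in $\ell^2(\tilde m)$, we get
$$\tilde D(w')=(1-\kappa)^2\tilde D(v)-2(1-\kappa)\big(|e|^2+\kappa\langle e,v\rangle\big)+|e|^2-\langle e,\tilde Pe\rangle,$$
$$|w'|^2=(1-\kappa)^2|v|^2-2(1-\kappa)\langle e,v\rangle+|e|^2 .$$

On $G\times G$ we have $\tilde m(f)\tilde P(f,f')=P(f,f')/a$, and there $P$ equals $q$ plus a non-negative diagonal matrix. Hence $\langle e,\tilde Pe\rangle\ge0$. Since $\tilde D(v)\le\tilde D(w)\le\kappa|v|^2$, it follows that
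$$\kappa|w'|^2-\tilde D(w')\ge(1-\kappa)|e|^2 .$$
The triangle inequality gives $(1-\kappa)|w|\le|w'|+|e|$. These two inequalities force $|w'|>0$, and we take $t=|e|/|w'|$.

*End of the proof of lemma 5.1.*

Put $\tilde a_k=a_k/\sqrt{1-a_k}$ and
$$Z_k(w)=\tilde a_k|w|_k^2=\sum_{f\in G}\sqrt{\frac{1-b(f)a_k}{1-a_k}}\;w(f)^2 .$$
Because $b(f)\le1$, these weights are non-increasing in $k$ and lie between 1 and $(1-\varepsilon)^{-1/2}$. Put also
$$L=\frac b{2|G|},\qquad\sigma_k=L\tilde a_k<1,\qquad s_k=\frac{ba_k}{|G|}\le\varepsilon.$$
For $\varepsilon\le1/4$ we have $\sqrt{1-\varepsilon}-\varepsilon/2\ge1-7\varepsilon/6\ge(1+2\varepsilon)^{-1}$. Hence
$$2\sum_{k=1}^n\frac{\sigma_k}{1-\sigma_k}=\sum_{k=1}^n\frac{s_k}{\sqrt{1-a_k}-s_k/2}\le\Sigma_n .\tag{10}$$

We now construct, backwards in time, functions $w_k$ and numbers $L_k\in[0,L]$ such that $\tilde D_k(w_k)\le L_kZ_k(w_k)$ for $k\geq1$. We start with $w_n=\mathbf 1$ and $L_n=L$.

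Given $w_k$, apply lemma 5.1 with $\kappa_k=L_k\tilde a_k\le\sigma_k$. It provides $w_{k-1}$ and $t_k$. Put
$$L_{k-1}=L_k-(1-\kappa_k)\,t_k^2/\tilde a_k .$$
Then $\tilde D_k(w_{k-1})\le L_{k-1}Z_k(w_{k-1})$, and in particular $L_{k-1}\ge0$. For $k\ge2$ the induction continues, because $\tilde D_{k-1}\le\tilde D_k$ and $Z_{k-1}\ge Z_k$.

The total decrease of $L_k$ is at most $L$. By the Cauchy–Schwarz inequality and (10),
$$\Big(\sum_kt_k\Big)^2\le L\sum_k\frac{\tilde a_k}{1-\kappa_k}\le\frac{\Sigma_n}2 .$$
The first inequality of lemma 5.1, together with (10), then gives
$$Z_1(w_0)\ge Z_n(\mathbf 1)\prod_{k=1}^n\Big(\frac{1-\kappa_k}{1+t_k}\Big)^2\ge|G|\exp\big(-\Sigma_n-\sqrt{2\Sigma_n}\big).$$
Finally $0\le w_0\le\tilde P_1\cdots\tilde P_n\mathbf 1$. By (4) and (9),
$$P_G(\tau>n)\ge\frac1{|G|}\sum_{f\in G}w_0(f)^2\ge\sqrt{1-\varepsilon}\;\frac{Z_1(w_0)}{|G|} .$$

*End of the proof of theorem 2.4.*

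## 6. CONSTRUCTION OF CYCLES WHICH ARE EASY TO LEAVE

This section proves theorem 2.2. We use two devices.

- A *reservoir* is a large set of states at the level of the rim. It holds the chain for a long time, which is fixed by its size and does not depend on the temperature.
- A *tunnel* is an edge at level $H-h$ with a very small proposal probability $\eta$. Its conductance (3) is $\eta e^{h/T}$, so cooling opens it at a time which we can choose.

The chain will pass from reservoir to reservoir. Each reservoir empties while many of the routes leading back to $f$ are still closed.

### 6.1. The landscape

Put $b=S/A$ and $W=\sqrt{\theta/(4S)}\ge1$, so that $4bW^2=\theta/A\le1$. Let $\ell$ be a large integer and $\rho=5^{1/\ell}$. Let $d\ge1$ be the largest integer with $(2\rho-1)^{d-1}\le W^2$. As $\ell\to\infty$,
$$(2\rho-1)^{d-1}\to W^2,\qquad\rho^d\to W,\qquad\ell(\rho-1)\to\ln5 .$$

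A *leg* is a pair $(i,j)$ with $0\le i<d$ and $i<j<d+\ell$. Define recursively
$$\Gamma_0=b,\qquad g_{ij}=\Gamma_i\,\rho^{\,j-i-1}(\rho-1),\qquad\Gamma_j=\sum_{i<\min(j,d)}g_{ij}.$$
We have $\Gamma_{j+1}=(2\rho-1)\Gamma_j$ for $1\le j<d$, and $\Gamma_{j+1}=\rho\Gamma_j$ for $j\ge d$. Hence
$$\Gamma_j=b(\rho-1)(2\rho-1)^{j-1}\quad(1\le j\le d),\qquad\Gamma_j=\rho^{\,j-d}\Gamma_d\quad(j\ge d).$$
In particular $\sum_{i<d}\Gamma_i\le bW^2\le1/4$.

We shall need three further quantities, given here with their limits as $\ell\to\infty$:
$$Q=\sum_{j=d}^{d+\ell-1}\Gamma_j=4b(2\rho-1)^{d-1}\longrightarrow\frac\theta A,\tag{11}$$
$$J=\frac1Q\sum_{j=d}^{d+\ell-1}\Gamma_j\rho^{-j}=\frac{\ell(\rho-1)}{4\rho^d}\longrightarrow\frac{\ln5}2\sqrt{\frac S\theta},\tag{12}$$
$$\Delta=\sum_{i<d}\max_jg_{ij}\le\frac14\rho^{d+\ell}(\rho-1)\longrightarrow0 .\tag{13}$$
Note that $Q\le1$. We take $\ell$ so large that $\Delta\le1/2$.

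The states are the following:

- the bottom $f$, of energy 0, and the outlet $o$, of energy $H$;
- hubs $x_0,\dots,x_{d-1}$, of energy $H-h$, with the convention $x_j=f$ for $j\ge d$;
- for each leg, a state $y_{ij}$ of energy $H-h$ and a reservoir $R_{ij}$ of $M_{ij}$ states of energy $H$.

The reservoirs will be lowered slightly at the end of the proof. The non-zero off-diagonal entries of $q$ are, up to symmetry,
$$q(o,x_0)=b,\qquad q(x_i,y_{ij})=\eta_{ij},\qquad q(y_{ij},r)=\frac1{2M_{ij}},\qquad q(r,x_j)=\frac{g_{ij}}{M_{ij}}\qquad(r\in R_{ij}).$$
The integers $M_{ij}$ and the numbers $\eta_{ij}>0$ are chosen below, with $\sum\eta_{ij}\le1/2$. All row sums are then at most 1, and the diagonal completes $q$.

In terms of (3), leg $(i,j)$ is at time $t$ the series circuit $x_i - y_{ij} - R_{ij} - x_j$. Its three conductances are $\eta_{ij}e^{h/T_t}$, $1/2$ and $g_{ij}$, whatever the size of the reservoir.

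Put $\mathcal T_0=\{o\}$ and $\mathcal T_i=\bigcup_{i'<i}R_{i'i}$ for $1\le i<d$. The total conductance between $x_i$ and $\mathcal T_i$ is $\Gamma_i$.

### 6.2. Emptying one reservoir

LEMMA 6.1. — *Fix a leg $(i,j)$, and reject all moves through the tunnels of the legs $(i,j')$ with $j'>j$. Let*
$$\Lambda_{ij}=\{x_i\}\cup\bigcup_{i<j'\le j}\big(\{y_{ij'}\}\cup R_{ij'}\big).$$
*Start the chain in $R_{ij}$ at a time $s\ge1$ such that $\eta_{ij}e^{h/T_s}\ge1$. Then it leaves $\Lambda_{ij}$ almost surely, and it does so by entering $\mathcal T_i$ with probability at least $\rho^{\,i-j}e^{-3g_{ij}}$.*

*Proof.* — From any state of $\Lambda_{ij}$ at time $t$, the chain can leave in at most two steps, of which only the first may go uphill. This has probability at least $c\,e^{-h/T_{t+1}}$, with $c>0$ independent of $t$. The series $\sum e^{-h/T_t}$ has non-increasing terms, so it diverges along even and along odd times. The exit is therefore almost sure.

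Following an idea of [2], we use a potential which is monotone in time. Put $\varphi_t=1$ on $\mathcal T_i$, $\varphi_t(x_i)=\rho^{\,i-j}$, and $\varphi_t(x_{j'})=0$ for $i<j'\le j$. Extend $\varphi_t$ harmonically along each leg $(i,j')$. Writing $\mathcal R_t=\eta_{ij'}^{-1}e^{-h/T_t}+2+g_{ij'}^{-1}$ for the resistance of that leg, this means
$$\varphi_t(y_{ij'})=\rho^{\,i-j}\,\frac{2+g_{ij'}^{-1}}{\mathcal R_t},\qquad\varphi_t=\rho^{\,i-j}\,\frac{g_{ij'}^{-1}}{\mathcal R_t}\ \text{ on }R_{ij'} .$$
These values are non-decreasing in $t$.

The current from $x_i$ into leg $(i,j')$ is at most $\rho^{\,i-j}g_{ij'}$. The sum of these currents is at most
$$\rho^{\,i-j}\,\Gamma_i\,(\rho^{\,j-i}-1)=\Gamma_i(1-\rho^{\,i-j}),$$
which is the current from $\mathcal T_i$ into $x_i$. Thus $p_{T_t}\varphi_t\ge\varphi_t\ge\varphi_{t-1}$ on $\Lambda_{ij}$.

It follows that $\varphi_t(X_t)$, stopped on leaving $\Lambda_{ij}$, is a bounded submartingale. Its final value is the indicator of an exit into $\mathcal T_i$. Its initial value is at least $\rho^{\,i-j}/(1+3g_{ij})\geq\rho^{\,i-j}e^{-3g_{ij}}$.

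*End of the proof of lemma 6.1.*

### 6.3. Choice of the time scales

Number the legs $1,\dots,L$ by decreasing $i$ and, for equal $i$, by increasing $j$. Fix $\delta\in(0,1/2)$, and choose $t_0\ge1$ with $\sum_{t\le t_0}a_t\ge A-\delta$. For $l=1,\dots,L$, if leg $l$ is $(i,j)$, choose in this order:

1. $\eta_{ij}=\delta/(Lt_{l-1})$;
2. a time $s_l\ge t_{l-1}$ with $\eta_{ij}e^{h/T_{s_l}}\ge1$, which exists because $T_t\to0$;
3. an integer $M_{ij}\ge s_l/\delta$;
4. a time $t_l>s_l$ by which the chain of lemma 6.1, started at time $s_l$, has left $\Lambda_{ij}$ with probability at least $1-\delta$.

These choices are not circular. The law of the exit time in step 4 involves only the parameters of the legs $(i,j')$ with $j'\le j$, which are already fixed. It does not depend on the sizes of the reservoirs in $\mathcal T_i$.

Consider now the true chain, and suppose that it is in $R_{ij}$ at some time not later than $t_{l-1}$. It moves by time $s_l$ with probability at most $s_l/M_{ij}\le\delta$. It proposes a tunnel of a later leg by time $t_l$ with probability at most $t_l\cdot L\cdot\delta/(Lt_l)=\delta$. By lemma 6.1 and step 4, it therefore reaches $\mathcal T_i$ by time $t_l$ with probability at least
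$$\rho^{\,i-j}e^{-3g_{ij}}-3\delta .$$

If $i=0$, it has reached $o$. Otherwise it is in a reservoir $R_{i'i}$ with $i'<i$. The leg $(i',i)$ has a number $l'>l$, so the chain has arrived by time $t_{l'-1}$, and the argument applies again. The powers of $\rho$ telescope, and each hub is used at most once. By the strong Markov property and induction on $i$, the chain reaches $o$ by time $t_L$ with probability at least
$$\rho^{-j}e^{-3\Delta}-3d\delta .\tag{14}$$

Now start from $f$. As long as the chain is there, it jumps at time $t$ into $R_{ij}$, for $j\ge d$, with probability $g_{ij}a_t$. So it leaves $f$ by time $t_0$ with probability at least $1-e^{-Q(A-\delta)}$. Whatever the time of this jump, it lands in $R_{ij}$ with probability $g_{ij}/Q$. By (14),
$$P(X\text{ reaches }o\text{ by time }t_L\mid X_0=f)\ge\big(1-e^{-Q(A-\delta)}\big)\big(Je^{-3\Delta}-3d\delta\big).$$
Let $\delta\to0$ and then $\ell\to\infty$. By (11), (12) and (13), the right side tends to
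$$(1-e^{-\theta})\,\frac{\ln5}2\sqrt{\frac S\theta}\ \ge\ (1-e^{-1})\,\frac{\ln5}2\,\sqrt{\theta S}\ >\ 0.508\,\sqrt{\theta S}.$$
We fix $\ell$ and $\delta$ for which the probability exceeds $\frac12\sqrt{\theta S}$.

Finally, lower the energy of all reservoirs to $H-\zeta$, with $0<\zeta<h$. The probability of reaching $o$ by the finite time $t_L$ is continuous in $\zeta$, so the strict inequality persists for small $\zeta$.

The set $C=E\setminus\{o\}$ is now a cycle of depth $H$, with $F(C)=\{f\}$, $B(C)=\{o\}$ and $q(C)=b$. Hence $S_\infty=bA=S$. All states of $C$ other than $f$ have energy in $[H-h,H-\zeta]$, so a subcycle which avoids $f$ has depth less than $h$.

*End of the proof of theorem 2.2.*

## CONCLUSION

Catoni's constant limits the exit from a cycle of any size, in two different ways. For long stays it bounds the exponential rate, under the assumptions of theorem 2.4. For small exit probabilities it appears under a square root, because a large cycle can use the cooling itself to carry the chain towards its rim.

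Several points remain open. When $A\ge1$, we have located the best constant in front of $\sqrt S$ only between $1/2$ and 1. We do not know the true growth in $N$ of the constant of proposition 2.3, nor whether the positivity assumption of theorem 2.4 is needed. Finally, the cycles of section 6 contain states just below the level of their boundary, and we have not determined the largest exit probability when a fixed gap is imposed there.
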